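# Minimax Estimation of Panel Data Models with Nonlinear Factor Structure When the Rank Condition Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** When interactive effects are unknown, unit-specific functions of $m$ common factors, the sieve common correlated effects estimator needs the cross-sectional averages to be injective in the factors. This paper asks how well the slope can be estimated without that condition. The functions are Hölder of order $\lambda\ge1$, the factors are bounded, the errors are independent and sub-Gaussian with time-invariant variances, $T=O(N)$, and $(NT)^m=O(T^{2\lambda})$. If there are at least $m$ averages and they locally miss at most $R\ge1$ factors, the minimax rate is exactly $(NT)^{-2\lambda/(4\lambda+mR/(R+1))}$. It is attained in polynomial time by an estimator based on Gram determinants. Uniform $\sqrt{NT}$-consistency is impossible even if the averages have a full-rank Jacobian and are at most two-to-one. With no condition on the averages, the minimax exponent is $2\lambda/(4\lambda+m)$. Having $r<m$ informative averages does not improve this exponent. It does allow the exponent $2\lambda/(4\lambda+2m-r)$ to be attained in polynomial time, and we prove a matching lower bound for low-degree polynomial tests.

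**JEL Classification:** C13; C14; C23.

## 1. Introduction

Let $y_{i,t}\in\mathbb R$ and $\mathbf x_{i,t}\in\mathbb R^d$ be observed for $N$ units and $T$ periods, and suppose that

$$y_{i,t}=\mathbf x_{i,t}'\boldsymbol\beta+g_i(\mathbf f_t)+\varepsilon_{i,t},\tag{1.1}$$

$$\mathbf x_{i,t}=\mathbf G_i(\mathbf f_t)+\mathbf v_{i,t}.\tag{1.2}$$

The factors $\mathbf f_t\in\mathbb R^m$ are latent. The functions $g_i$ and $\mathbf G_i$ are unknown and smooth, and they may differ arbitrarily from one unit to the next. The parameter of interest is $\boldsymbol\beta$.

Maschmann and Westerlund (2025) extend the common correlated effects (CCE) method of Pesaran (2006) to this model. Their "SCCE" estimator projects out a sieve in the $d+1$ cross-sectional averages, and they show that it is $\sqrt{NT}$-consistent and asymptotically normal when $T/N\to0$. Their aim is to let the researcher remain agnostic about unobserved heterogeneity. One strong restriction on that heterogeneity remains, however. Their rank condition requires the map from the factors to the noise-free averages to be injective, with a Jacobian of full rank. This excludes $m>d+1$. It also fails when aggregates respond to the size of a shock but not to its sign.

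In the linear model, conditions that make the factors recoverable are not needed for the parametric rate. Zhu (2019) shows that the minimax rate for the slope does not depend on factor strength, and Armstrong et al. (2023) attain $\sqrt{NT}$ with arbitrarily weak factors when $N$ and $T$ are proportional. One might therefore expect the nonlinear rank condition to be a convenience that a better estimator could do without. We show that it is not, and we determine the cost of dropping it.

Our results assume bounded factors, Hölder smoothness $\lambda\ge1$, independent sub-Gaussian errors with time-invariant variances, $T=O(N)$ and $(NT)^m=O(T^{2\lambda})$. For proportional $N$ and $T$, the last condition is $\lambda\ge m$.

The main result concerns averages that, in each small neighborhood, miss at most $R\ge1$ factors. If $m\le d+1$, the minimax rate is exactly

$$\delta_R=(NT)^{-\frac{2\lambda}{4\lambda+mR/(R+1)}}.\tag{1.3}$$

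At $R=0$ the formula returns the parametric rate, and each missed factor lowers the *exponent*. The lower bound holds for averages whose Jacobian has full rank everywhere and which are at most $(R+1)$-to-one. For example, take one factor, Lipschitz functions, $N\asymp T$, and averages that have a Lipschitz inverse on each of $S\ge2$ pieces. The minimax rate is then $(NT)^{-2S/(5S-1)}$.

The second result removes all conditions on the averages. The minimax exponent is then $2\lambda/(4\lambda+m)$. It stays the same if $r<m$ of the averages are informative, which is the natural situation when $m>d+1$.

The third result shows that such averages are still useful, because they reduce computation. Combined with principal components, they give the exponent $2\lambda/(4\lambda+2m-r)$ in polynomial time. Low-degree polynomial tests cannot do better.

Most related work assumes that $g_i(\mathbf f_t)=g(\boldsymbol\gamma_i,\mathbf f_t)$ is also smooth in a finite-dimensional loading. In that model, Freeman and Weidner (2023) obtain convergence rates. Beyhum and Mugnier (2025) obtain $\sqrt{NT}$ inference when the time and cross-sectional averages are injective, and Freeman and Kristensen (2026) obtain it with eigenfunction proxies. Our lower bounds use heterogeneity that is unrestricted across units, so they do not conflict with these results. Juodis and Weidner (2026) prove consistency of principal components estimators without a rank condition. Feng (2023) studies the same one-sided smoothness as we do, and estimates the factor component by local principal components under an informativeness condition. We know of no earlier minimax rate for $\boldsymbol\beta$ in (1.1)–(1.2) without a rank condition.

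Several ideas are borrowed. Lindsay (1989) estimates the variance of a normal mixture by the smallest root of a determinant, and rates in finite mixtures are known to depend on the number of components (Wu and Yang, 2020). Mixed discriminants and averaged characteristic polynomials appear in Marcus et al. (2015). Our lower bounds match moments as in Lepski et al. (1999), whose rates for even $L_p$ norms have the same algebraic form as (1.3). Hiding a change in variance in a rough mean follows Wang et al. (2008). Least squares over latent positions is used by Gao et al. (2015). The low-degree argument adapts Schramm and Wein (2022) and Rush et al. (2022), and the underlying barrier is the one for clustering studied by Even et al. (2025).

Section 2 describes the estimators, Section 3 states the results, and Section 4 concludes. Appendix A proves the main results and Appendix B proves the auxiliary lemmas.

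**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\langle\mathbf A,\mathbf B\rangle=\mathrm{tr}(\mathbf A'\mathbf B)$. We write $(n)_j=n(n-1)\cdots(n-j+1)$. The number of monomials of degree less than $\lambda$ in $m$ variables is $q$. The positive constants $c$ and $C$ do not depend on $N$, $T$ or the particular member of the class considered, and may change between lines. "W.p.a.1" means with probability approaching one. All stochastic orders are uniform over the class considered.

## 2. Motivation and Estimation Procedure

Put $\mathbf z_{i,t}=[y_{i,t},\mathbf x_{i,t}']'$. Then

$$\mathbf z_{i,t}=\mathcal G_i(\mathbf f_t)+\mathbf u_{i,t},\tag{2.1}$$

where $\mathcal G_i=[g_i+\boldsymbol\beta'\mathbf G_i,\mathbf G_i']'$ and $\mathbf u_{i,t}=[\varepsilon_{i,t}+\boldsymbol\beta'\mathbf v_{i,t},\mathbf v_{i,t}']'$. Let $\overline{\mathcal G}=N^{-1}\sum_i\mathcal G_i$ and $\boldsymbol\mu_t=\overline{\mathcal G}(\mathbf f_t)$. If $\boldsymbol\Sigma$ is the covariance matrix of $\mathbf u_{i,t}$ averaged over any set of units, then

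$$\boldsymbol\beta=\boldsymbol\Sigma_{xx}^{-1}\boldsymbol\Sigma_{xy}.\tag{2.2}$$

It is therefore enough to estimate $\mathbf c'\boldsymbol\Sigma\mathbf c$ for finitely many vectors $\mathbf c$. Fix one, and write

$$w_{i,t}=\mathbf c'\mathbf z_{i,t}=\phi_{i,t}+e_{i,t},\qquad \phi_{i,t}=\mathbf c'\mathcal G_i(\mathbf f_t),\qquad\sigma_i^2=\mathrm{Var}(e_{i,t}).$$

The difficulty is as follows. Take a block of $n$ periods with nearly equal averages, and suppose that $R$ factors remain after the sieve is projected out. Principal components remove them if they are strong. Factors whose mean square is below $(Nn)^{-1/2}$ cannot be found, and are counted as noise. This error has the same sign in every block, so pooling does not reduce it.

There is, however, a restriction that holds whatever the strength of these factors. Any $R+1$ noise-free residual vectors are nearly linearly dependent, so their Gram determinant is nearly zero. We choose the noise variance that makes this true on average. The error in this equation is close to centered, and it does average out over blocks.

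For symmetric $n\times n$ matrices, define the mixed discriminant

$$\mathcal D(\mathbf B_1,\dots,\mathbf B_j)=\sum_{\pi}\mathrm{sgn}(\pi)\sum_{t_1,\dots,t_j=1}^n\ \prod_{l=1}^j[\mathbf B_l]_{t_l,t_{\pi(l)}},$$

where $\pi$ runs over the permutations of $\{1,\dots,j\}$. For example, $\mathcal D(\mathbf B_1,\mathbf B_2)=\mathrm{tr}\,\mathbf B_1\,\mathrm{tr}\,\mathbf B_2-\mathrm{tr}(\mathbf B_1\mathbf B_2)$. With no arguments, $\mathcal D=1$. Set

$$S=R+1,\qquad h=(NT)^{-1/(4\lambda+mR/S)},\qquad\text{so that }h^{2\lambda}=\delta_R.\tag{2.3}$$

**Step 1 (Proxy and blocks).** Assign each unit independently and with equal probabilities to one of three groups $\mathcal N_1,\mathcal N_2,\mathcal N_3$. Let $\widehat{\mathbf f}_t$ be the average of $\mathbf z_{i,t}$ over $\mathcal N_1$. Partition $\mathbb R^{d+1}$ into cubes of side $h$. Let $J$ be the larger of $h^{-m}$ and the number of cubes containing some $\widehat{\mathbf f}_t$. Within each cube, divide the periods into blocks of size $n_0=\lfloor T/(2J)\rfloor$ and discard the remainder. Discard one block if necessary, so that there are $2K$. Call $K$ of them pilot blocks and the others main blocks.

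**Step 2 (Defactoring).** Let $\mathbf w_{i,k}\in\mathbb R^{n_0}$ collect the $w_{i,t}$ in block $k$. Let $q_0$ be the number of monomials of degree at most $\lambda$ in $d+1$ variables. Choose $\mathbf Q_k^0$ with $n_0-q_0$ orthonormal columns, orthogonal to these monomials evaluated at the $\widehat{\mathbf f}_t$ of the block. Let $\mathbf Q_k^1$ contain all but the $R$ leading orthonormal eigenvectors of $\sum_{i\in\mathcal N_2}\mathbf Q_k^{0\prime}\mathbf w_{i,k}\mathbf w_{i,k}'\mathbf Q_k^0$. Put $\mathbf Q_k=\mathbf Q_k^0\mathbf Q_k^1$ and $n=n_0-q_0-R$. For $i\in\mathcal N_3$, let $\widehat{\mathbf w}_{i,k}=\mathbf Q_k'\mathbf w_{i,k}\in\mathbb R^n$.

**Step 3 (Determinantal correction).** Let

$$\widetilde\sigma_i^2=\frac1{Kn}\sum_{k\ \rm pilot}\|\widehat{\mathbf w}_{i,k}\|^2,\qquad \mathbf B_{i,k}(s)=\widehat{\mathbf w}_{i,k}\widehat{\mathbf w}_{i,k}'-(\widetilde\sigma_i^2+s)\mathbf I_n.$$

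With $N_3=|\mathcal N_3|$, define the polynomials

$$\widehat D_j(s)=\frac1{K(N_3)_j(n)_j}\sum_{k\ \rm main}\ \sum_{\substack{i_1,\dots,i_j\in\mathcal N_3\\ \rm distinct}}\mathcal D\big(\mathbf B_{i_1,k}(s),\dots,\mathbf B_{i_j,k}(s)\big).$$

Let $\widehat s$ be the smallest real number at which one of $\widehat D_1,\dots,\widehat D_S$ vanishes. It exists because $\widehat D_1$ is linear. Set $\widehat\sigma^2(\mathbf c)=N_3^{-1}\sum_{i\in\mathcal N_3}\widetilde\sigma_i^2+\widehat s$.

**Step 4 (Estimation of $\boldsymbol\beta$).** Keep the groups fixed, and compute $\widehat\sigma^2(\mathbf c)$ for each coordinate vector and each sum of two distinct coordinate vectors. Let $\widehat{\boldsymbol\Sigma}$ be the symmetric matrix with $\mathbf c'\widehat{\boldsymbol\Sigma}\mathbf c=\widehat\sigma^2(\mathbf c)$ for these vectors. The estimator is $\widehat{\boldsymbol\beta}_D=\widehat{\boldsymbol\Sigma}_{xx}^{-1}\widehat{\boldsymbol\Sigma}_{xy}$.

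For fixed $R$, these steps take polynomial time. When there is no bound on $R$, we use one of two other variance estimators in Step 4.

*Least squares.* Divide $[0,1]^m$ into $J_*^m$ equal cubes, where $J_*=\lceil(NT/\log N)^{1/(4\lambda+m)}\rceil$, and let $k_*=qJ_*^m$. For $\mathbf F\in\{0,1/N,\dots,1\}^{T\times m}$, let $\mathbf P(\mathbf F)$ be a projector of rank $k_*$ whose range contains every piecewise polynomial of degree less than $\lambda$, evaluated at the rows of $\mathbf F$. With $\mathbf W=[w_{i,t}]$, the estimator $\widehat{\boldsymbol\beta}_{LS}$ uses

$$\widehat\sigma^2(\mathbf c)=\frac{\min_{\mathbf F}\|\mathbf W(\mathbf I_T-\mathbf P(\mathbf F))\|^2}{N(T-k_*)}.$$

The minimum is over exponentially many matrices.

*Averages and principal components.* Carry out Step 1 with $h=(NT)^{-1/(4\lambda+2m-r)}$, using only the first $r$ coordinates of $\widehat{\mathbf f}_t$, and with $h^{-r}$ in place of $h^{-m}$. If $r=0$, all periods share one cube. In each block, remove the $k_r=q\lceil1/h\rceil^{m-r}$ leading principal components from the data of $\mathcal N_3$. The estimator $\widehat{\boldsymbol\beta}_{PC}$ uses the total residual sum of squares divided by $2KN_3(n_0-k_r)$. It takes polynomial time.

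Each estimator is set to zero if it is undefined.

## 3. Assumptions and Asymptotic Results

Fix $m,d\ge1$, $\lambda\ge1$ and $L\ge1$.

**Assumption 1 (Idiosyncratic errors).** The $\mathbf u_{i,t}$ are independent over $i$ and $t$, with mean zero and sub-Gaussian norm at most $L$. Their covariance matrices may depend on $i$ but not on $t$. Moreover, $\mathbb E(\mathbf v_{i,t}\varepsilon_{i,t})=\mathbf 0$, the eigenvalues of $\mathbb E(\mathbf v_{i,t}\mathbf v_{i,t}')$ are at least $1/L$, and $\|\boldsymbol\beta\|\le L$.

**Assumption 2 (Factors and function class).** The $\mathbf f_t$ are arbitrary fixed points of $[0,1]^m$. For each coordinate of each $\mathcal G_i$, the derivatives of orders $0,\dots,\lceil\lambda\rceil-1$ are bounded by $L$. Those of the highest order are Hölder continuous with exponent $\lambda-\lceil\lambda\rceil+1$ and constant $L$.

**Assumption 3 (Panel dimensions).** $N,T\to\infty$ with $T=O(N)$ and $(NT)^m=O(T^{2\lambda})$.

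Let $\mathcal M$ be the class of data generating processes satisfying Assumptions 1 and 2. Random factors that are independent of the errors are covered by conditioning. Maschmann and Westerlund (2025) allow unbounded factors and mixing errors with few moments. Our narrower class strengthens the lower bounds, but restricts the upper bounds. On the other hand, Assumption 3 allows proportional $N$ and $T$, which their conditions exclude.

We consider three ways in which the rank condition can fail.

**Definition 1 (At most $R$ missed factors).** $\mathcal M_R\subset\mathcal M$ consists of the processes with the following property. For every ball in $\mathbb R^{d+1}$, of any radius $\rho$, there are polynomial maps $\boldsymbol\pi_i$ of degree at most $\lambda$ with coefficients bounded by $L$, matrices $\boldsymbol\Gamma_i$, and vectors $\boldsymbol\psi_t\in\mathbb R^R$ such that

$$\|\mathcal G_i(\mathbf f_t)-\boldsymbol\pi_i(\boldsymbol\mu_t)-\boldsymbol\Gamma_i'\boldsymbol\psi_t\|\le L\rho^\lambda$$

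for all $i$ and all $t$ with $\boldsymbol\mu_t$ in the ball.

**Definition 2 (Multiplicity at most $S$).** $\mathcal I_S\subset\mathcal M$ consists of the processes for which $[0,1]^m$ is a union of $S$ sets, on each of which $\|\mathbf f-\mathbf f^*\|\le L\|\overline{\mathcal G}(\mathbf f)-\overline{\mathcal G}(\mathbf f^*)\|$.

**Definition 3 ($r$ informative averages).** For $0\le r\le\min\{m-1,d+1\}$, $\mathcal A_r\subset\mathcal M$ consists of the processes for which

$$\|\mathbf f-\mathbf f^*\|\le L\|\overline{\mathcal G}_{1:r}(\mathbf f)-\overline{\mathcal G}_{1:r}(\mathbf f^*)\|+L\|\mathbf f_{r+1:m}-\mathbf f^*_{r+1:m}\|$$

on $[0,1]^m$. The subscripts select coordinates. In particular, $\mathcal A_0=\mathcal M$.

With $R=0$, Definition 1 says that the heterogeneity is a smooth function of the averages. This is a local version of Assumption 4(c) of Maschmann and Westerlund (2025). With $R\ge1$, it allows $R$ further factors of any strength. These factors and their loadings may change from one ball to another, as they do when $\overline{\mathcal G}$ is many-to-one.

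We call a sequence $\delta$ a *lower bound over a class* if, for all sufficiently large fixed $L$, there is a $c>0$ such that

$$\liminf_{N,T\to\infty}\ \inf_{\widetilde{\boldsymbol\beta}}\ \sup\ \mathbb P\big(\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|\ge c\,\delta\big)\ge\tfrac13.$$

The infimum is over all estimators and the supremum is over the class.

**Theorem 1.** *Suppose that Assumption 3 holds, $m\le d+1$, and $R\ge1$ is fixed.*

*(i) $\widehat{\boldsymbol\beta}_D-\boldsymbol\beta=O_p(\delta_R)$ uniformly over $\mathcal M_R$.*

*(ii) $\delta_R$ is a lower bound over $\mathcal M_R\cap\mathcal I_{R+1}$. This remains true if the errors are required to be i.i.d. Gaussian and $\overline{\mathcal G}$ is required to be infinitely differentiable, with the smallest singular value of its Jacobian at least $1/L$ everywhere.*

Thus $\delta_R$ is the minimax rate over $\mathcal M_R$, with no logarithmic gap. Part (ii) separates the two halves of the nonlinear rank condition. A full-rank Jacobian does not give a uniform parametric rate once two distant factor values can produce the same averages.

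**Corollary 1.** *Suppose that Assumption 3 holds, $m\le d+1$ and $S\ge2$. Over $\mathcal I_S$, the sequence $\delta_{S-1}$ is a lower bound, and the rate $\delta_{Sq-1}$ is attained. If $m=\lambda=1$ and $N\asymp T$, the two coincide, and the minimax rate is $(NT)^{-2S/(5S-1)}$.*

For $\lambda>1$ the two rates in Corollary 1 differ, and we do not determine the exact rate over $\mathcal I_S$. Both exponents lie strictly between $1/2$ and the exponent in the next theorem, which allows any $m$.

**Theorem 2.** *Suppose that Assumption 3 holds.*

*(i) $\widehat{\boldsymbol\beta}_{LS}-\boldsymbol\beta=O_p\big((NT/\log N)^{-2\lambda/(4\lambda+m)}\big)$ uniformly over $\mathcal M$.*

*(ii) For each $r$ in Definition 3 and each $\epsilon>0$, the sequence $(NT)^{-2\lambda/(4\lambda+m)-\epsilon}$ is a lower bound over $\mathcal A_r$.*

Missing a single continuous factor therefore costs as much, in terms of the exponent, as having no informative averages at all. The picture changes when computation is taken into account. Let $\delta_r^*=(NT)^{-2\lambda/(4\lambda+2m-r)}$.

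**Theorem 3.** *Suppose that Assumption 3 holds and that $r$ is as in Definition 3.*

*(i) $\widehat{\boldsymbol\beta}_{PC}-\boldsymbol\beta=O_p(\delta_r^*)$ uniformly over $\mathcal A_r$.*

*(ii) Let $L$ be sufficiently large and $\epsilon\in(0,1)$. There are two priors, each giving probability $1-o(1)$ to $\mathcal A_r$, under which the slope takes fixed values $\boldsymbol\beta^0$ and $\boldsymbol\beta^1$ with $\|\boldsymbol\beta^1-\boldsymbol\beta^0\|\ge c(NT)^{-\epsilon}\delta_r^*$. The resulting distributions of the data satisfy*

$$|\mathbb E_1\varphi-\mathbb E_0\varphi|\le o(1)\sqrt{\mathrm{Var}_0(\varphi)}$$

*uniformly over polynomials $\varphi$ in the data of degree at most $(NT)^{\epsilon/20}$.*

An estimator with a better exponent than $\delta_r^*$ would distinguish the two priors for small $\epsilon$. Part (ii) shows that no low-degree polynomial separates them. This is the usual form of evidence for computational hardness (see Rush et al., 2022). It is not a proof against all polynomial-time algorithms.

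**Remark 1.** The interval $\widehat\beta_{D,1}\pm c_{NT}\delta_R$ has uniform coverage tending to one over $\mathcal M_R$ for any $c_{NT}\to\infty$. Conversely, the proof of Theorem 1(ii) gives two distributions of the data that are within $1/3$ in total variation and whose slopes differ by at least $c\delta_R$. Any interval with uniform 95% coverage contains both slopes with probability above one half under either distribution. Uniformly valid intervals of length $O_p((NT)^{-1/2})$ therefore do not exist.

**Remark 2.** If the errors are dependent over time only up to a known fixed lag $\ell$, the estimators can be applied to every $(\ell+1)$-th period. The upper bounds are unchanged.

## 4. Concluding Remarks

With nonlinear factors, a failure of the rank condition lowers the best uniform rate for the slope. Under Assumptions 1–3 and $m\le d+1$, the loss is governed by the number of factors that the averages miss locally, and a determinantal correction of SCCE attains the optimal rate. With no restriction on that number, the optimal exponent is $2\lambda/(4\lambda+m)$, and there is evidence that reaching it is computationally hard.

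The lower bounds are minimax statements, so they do not rule out faster convergence at a particular process. The estimators take $m$, $\lambda$ and $R$ or $r$ as given, and their small-sample behavior has not been studied here. Adaptation, panels with $T\gg N$, and the exact rate over $\mathcal I_S$ for $\lambda>1$ remain open.

## Appendix A. Proofs of Main Results

By (2.2) and Assumption 1, each upper bound follows once it is shown for $\widehat\sigma^2(\mathbf c)-\overline\sigma^2$. Here $\mathbf c$ is fixed and $\overline\sigma^2$ is the average of $\sigma_i^2$ over the units used.

### A.1 Auxiliary Lemmas

The following four lemmas are proved in Appendix B.

**Lemma A1.** *Let $\mathbf W=\boldsymbol\Phi+\mathbf E$ be $N\times n$, with $\boldsymbol\Phi$ fixed and $\mathbf E=\mathbf E_0\mathbf Q$. The matrix $\mathbf Q$ is fixed and has orthonormal columns. The entries of $\mathbf E_0$ are independent and centered, with bounded sub-Gaussian norm and variance $\sigma_i^2$ in row $i$. Let $\mathcal P$ be a family of orthogonal projectors of rank $k$, let $\widehat{\mathbf P}$ minimize $\|\mathbf W(\mathbf I-\mathbf P)\|$ over $\mathcal P$, and let $\mathcal B=\min_{\mathcal P}\|\boldsymbol\Phi(\mathbf I-\mathbf P)\|^2$. With probability at least $1-Ce^{-n}$,*

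$$\|\boldsymbol\Phi(\mathbf I-\widehat{\mathbf P})\|^2+\Big|\|\mathbf W(\mathbf I-\widehat{\mathbf P})\|^2-\|\mathbf E\|^2+Nk\overline\sigma^2\Big|\le C(\mathcal B+\mathcal V)$$

*in each of the following cases:*

*(i) $\max\{n,\log|\mathcal P|\}\le\mathcal H$ and $\mathcal V=\sqrt{Nk\mathcal H}+\mathcal H$;*

*(ii) $\mathcal P$ contains all projectors of rank $k$, and $\mathcal V=k(\sqrt{Nn}+n)$.*

**Lemma A2.** *The form $\mathcal D$ is symmetric and multilinear, and:*

*(i) $\mathcal D(\mathbf a_1\mathbf a_1',\dots,\mathbf a_j\mathbf a_j')=\det[\mathbf a_l'\mathbf a_{l'}]_{l,l'\le j}$;*

*(ii) $\mathcal D(\mathbf B_1,\dots,\mathbf B_j,\mathbf I_n)=(n-j)\mathcal D(\mathbf B_1,\dots,\mathbf B_j)$;*

*(iii) the form $(\mathbf B_1,\dots,\mathbf B_l)\mapsto\mathcal D(\mathbf B_1,\dots,\mathbf B_l,\mathbf a_{l+1}\mathbf a_{l+1}',\dots,\mathbf a_j\mathbf a_j')$ has a coefficient array with Euclidean norm at most $j!\,n^{l/2}\prod_{p>l}\|\mathbf a_p\|^2$.*

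The lower bounds use two spectra with matching power sums. The map $\boldsymbol\vartheta\mapsto(\sum_j\vartheta_j^k)_{k=1}^R$ on $(0,1)^R$ has a nonsingular Vandermonde Jacobian wherever the coordinates are distinct. Hence there are $\boldsymbol\vartheta^0,\boldsymbol\vartheta^1\in(0,1)^R$ whose power sums $p_k^a=\sum_j(\vartheta_j^a)^k$ satisfy

$$p_1^0\ne p_1^1,\qquad p_k^0=p_k^1\quad(2\le k\le R).\tag{A.1}$$

For $a\in\{0,1\}$ and $0<\theta\le1/(2R)$, let $\mathbb P_a$ be the law of the array

$$w_{i,t}=\sqrt\theta\sum_{j=1}^R\sqrt{\vartheta_j^a}\,\gamma_{i,k_t,j}\,\psi_{t,j}+\sqrt{1-\theta p_1^a}\ e_{i,t}.\tag{A.2}$$

Here the $k_t$ are labels, and the $\gamma_{i,k,j}$ and $e_{i,t}$ are standard normal. The $\boldsymbol\psi_t$ are i.i.d. from a fixed, finitely supported law with mean zero and covariance $\mathbf I_R$. All these variables are independent. As before, $S=R+1$.

**Lemma A3.** *Suppose that (A.2) has $n\le N$ periods, all with the same label, and put $\chi=Nn\theta^2$. The squared Hellinger distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $C(\chi^S+\chi^2/n)$.*

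**Lemma A4.** *In (A.2), let $\boldsymbol\psi_t$ be uniform on $\{-1,1\}^R$ and let $k_t=(k_{1,t},k_{2,t})$. Suppose that $k_{1,t}$ is deterministic and takes $K_1$ values, each at most $n$ times. Suppose that the $k_{2,t}$ are i.i.d. uniform on $K_2\le\sqrt n$ values. There is a constant $C$, depending only on $R$, such that if*

$$\varkappa=CD^{10}(K_1K_2^2)^{1/S}Nn\theta^2K_2^{-2}\le\tfrac12,$$

*then $(\mathbb E_1\varphi-\mathbb E_0\varphi)^2\le2\varkappa\,\mathrm{Var}_0(\varphi)$ for every polynomial $\varphi$ in $(w_{i,t})$ of degree at most $D$.*

### A.2 Proof of Theorem 1(i)

Write $\delta=\delta_R=h^{2\lambda}$ and $\eta=(Nn)^{-1/2}$.

**Orders of magnitude.** W.p.a.1 each group has size of order $N$. The sum $\sum_i1\{i\in\mathcal N_1\}(\mathbf z_{i,t}-\boldsymbol\mu_t)$ has independent sub-Gaussian terms and mean zero. Hence, w.p.a.1,

$$\max_t\|\widehat{\mathbf f}_t-\boldsymbol\mu_t\|\le\nu=C\sqrt{\log N/N}.\tag{A.3}$$

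Since $T=O(N)$ and the exponent in (1.3) is below $1/2$, we have $\nu=o(h^\lambda)$, and so $\nu=o(h)$. The map $\overline{\mathcal G}$ is Lipschitz, so its image is covered by $Ch^{-m}$ balls of radius $h$. Thus $J\asymp h^{-m}$. The discarded remainders contain at most $Jn_0\le T/2$ periods. By Assumption 3 and (2.3),

$$K\asymp h^{-m}=O(\sqrt T),\qquad n\asymp T/K,\qquad\delta\asymp\eta K^{-1/(2S)}.\tag{A.4}$$

Since $n=O(N/K)$ and $S\ge2$, we also have

$$\eta/N=\eta^2\sqrt{n/N}\le C\eta^2K^{-1/2}\le C\delta^2.\tag{A.5}$$

**The heterogeneity left after Step 2.** Condition on $\mathcal N_1$ and its data. In block $k$, the $\boldsymbol\mu_t$ lie in a ball of radius $Ch$. In Definition 1, replacing $\boldsymbol\pi_i(\boldsymbol\mu_t)$ by $\boldsymbol\pi_i(\widehat{\mathbf f}_t)$ costs $O(\nu)$, and $\mathbf Q_k^0$ annihilates the latter. Let $\boldsymbol\phi_{i,k}$ collect the $\phi_{i,t}$ in the block. Then every $\mathbf Q_k^{0\prime}\boldsymbol\phi_{i,k}$ is within distance $C\sqrt{n\delta}$ of a common $R$-dimensional subspace $V_k$. Lemma A1(ii) and a union bound give, w.p.a.1 and for all $k$,

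$$\sum_{i\in\mathcal N_2}\|\mathbf Q_k'\boldsymbol\phi_{i,k}\|^2\le C(Nn\delta+\sqrt{Nn}+n)\le CNn\eta.\tag{A.6}$$

We transfer this bound to $\mathcal N_3$. Let $\boldsymbol\phi_i^\parallel$ be the projection of $\mathbf Q_k^{0\prime}\boldsymbol\phi_{i,k}$ on $V_k$, so that $\|\boldsymbol\phi_i^\parallel\|^2\le Cn$. As operators on $V_k$, let

$$\mathbf M_g=\sum_{i\in\mathcal N_g}\boldsymbol\phi_i^\parallel\boldsymbol\phi_i^{\parallel\prime},\qquad\mathbf M=\mathbf M_2+\mathbf M_3+C_1n\log N\cdot\mathbf I.$$

Membership of $\mathcal N_2$ or $\mathcal N_3$ is decided by independent fair coins. Each entry of $\mathbf M^{-1/2}(\mathbf M_3-\mathbf M_2)\mathbf M^{-1/2}$ is therefore a Rademacher sum. Its squared coefficients add up to at most $\max_i\|\mathbf M^{-1/2}\boldsymbol\phi_i^\parallel\|^2\le C/(C_1\log N)$. For large $C_1$, Hoeffding's inequality bounds the operator norm of this matrix by $1/2$ in all blocks, w.p.a.1. It follows that $\mathbf M_3\preceq3\mathbf M_2+C_1n\log N\cdot\mathbf I$ on $V_k$, and hence

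$$\mathrm{tr}(\mathbf Q_k^{1\prime}\mathbf M_3\mathbf Q_k^1)\le3\,\mathrm{tr}(\mathbf Q_k^{1\prime}\mathbf M_2\mathbf Q_k^1)+Cn\log N.$$

The components orthogonal to $V_k$ contribute $O(Nn\delta)$, and $\log N/N=O(\eta)$. Thus the sum in (A.6), taken over $\mathcal N_3$, is also $O(Nn\eta)$.

From now on, condition on the assignment and on the data of the first two groups. Sums run over $\mathcal N_3$, and we write $N$ for $N_3$. The vectors $\boldsymbol\alpha_{i,k}=\mathbf Q_k'\boldsymbol\phi_{i,k}/\sqrt n$ satisfy

$$\|\boldsymbol\alpha_{i,k}\|\le C,\qquad\frac1N\sum_i\|\boldsymbol\alpha_{i,k}\|^2\le C\eta,\qquad\mathrm{dist}(\boldsymbol\alpha_{i,k},\mathbf Q_k^{1\prime}V_k)^2\le C\delta.\tag{A.7}$$

Define $\boldsymbol\Xi_{i,k}$ by

$$\widehat{\mathbf w}_{i,k}\widehat{\mathbf w}_{i,k}'/n=\boldsymbol\alpha_{i,k}\boldsymbol\alpha_{i,k}'+\sigma_i^2\mathbf I_n/n+\boldsymbol\Xi_{i,k}.$$

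These matrices are centered and independent over $(i,k)$. The usual variance bounds for linear and quadratic forms give, for symmetric $\mathbf A$,

$$\mathbb E\langle\mathbf A,\boldsymbol\Xi_{i,k}\rangle^2\le C\big(\|\mathbf A\|^2/n^2+\|\mathbf A\boldsymbol\alpha_{i,k}\|^2/n\big).\tag{A.8}$$

**The pilot variances.** The difference $\widetilde\sigma_i^2-\sigma_i^2$ has mean $K^{-1}\sum_{k\ \rm pilot}\|\boldsymbol\alpha_{i,k}\|^2$. By (A.8) with $\mathbf A=\mathbf I_n$, its variance is $O(1/T)$. By (A.7), the average of the squared means is $O(\eta)$. Put

$$s_0=\frac1N\sum_i(\sigma_i^2-\widetilde\sigma_i^2),\qquad\xi_i=\sigma_i^2-\widetilde\sigma_i^2-s_0,\qquad\zeta^2=\frac1{N^2}\sum_i\xi_i^2.$$

Then $\sum_i\xi_i=0$. By (A.5), $\zeta^2=O_p(\eta/N+1/(NT))=O_p(\delta^2)$. Since $\widehat\sigma^2(\mathbf c)-\overline\sigma^2=\widehat s-s_0$, it remains to show that $\widehat s-s_0=O_p(\delta)$. We now also condition on the pilot blocks.

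**The polynomials at $s_0$.** Let $\mathcal E_j$ denote the $j$-th elementary symmetric function, and let $\omega_j=(Nn)^j/[(N)_j(n)_j]\to1$. Define $\Delta_0=1$ and

$$\Delta_j=\frac{j!\,\omega_j}{K}\sum_{k\ \rm main}\mathcal E_j\Big(\text{eigenvalues of }\frac1N\sum_i\boldsymbol\alpha_{i,k}\boldsymbol\alpha_{i,k}'\Big)\ge0.$$

By (A.7), the eigenvalues after the $R$ largest add up to at most $C\delta$. Every product of $S$ eigenvalues contains one of them, so

$$\Delta_S\le C\delta\,\Delta_{S-1}.\tag{A.9}$$

We have $\mathbf B_{i,k}(s_0)/n=\boldsymbol\Xi_{i,k}+\boldsymbol\alpha_{i,k}\boldsymbol\alpha_{i,k}'+\xi_i\mathbf I_n/n$. Expand by multilinearity, and remove the identity matrices with Lemma A2(ii). This gives

$$\widehat D_j(s_0)=\frac{j!\,\omega_j}K\sum_{k\ \rm main}\ \sum_{I,I'}\frac{c_{I,I'}}{N^{|I|+|I'|}}\,\mathcal D\big((\boldsymbol\Xi_{i,k})_{i\in I},(\boldsymbol\alpha_{i,k}\boldsymbol\alpha_{i,k}')_{i\in I'}\big).\tag{A.10}$$

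The inner sum is over disjoint sets of units with $p=j-|I|-|I'|\ge0$, and

$$c_{I,I'}=\frac{(n-j+p)_p}{n^p}\,\mathcal E_p\big(\xi_i/N:\ i\notin I\cup I'\big).$$

Because $\sum_i\xi_i=0$, the numbers $\xi_i/N$ in the last display have a sum of at most $j\zeta$ in absolute value. For $l\ge2$, their $l$-th power sum is at most $\zeta^l$ in absolute value. Newton's identities give $|c_{I,I'}|\le C\zeta^p$.

The terms of (A.10) with $I=\emptyset$ make up its mean. By Lemma A2(i), each value of $\mathcal D$ in these terms is a nonnegative Gram determinant. By the Cauchy–Binet formula, the terms with $p=0$ add up to $\Delta_j$, and

$$|\mathbb E\widehat D_j(s_0)-\Delta_j|\le C\sum_{l<j}\zeta^{j-l}\Delta_l.$$

The terms with $I\ne\emptyset$ are centered, and are uncorrelated for different pairs $(k,I)$. Fix such a pair with $|I|=l$, and sum over $I'$. By Lemma A2(iii) and (A.7), the result is a multilinear form in $(\boldsymbol\Xi_{i,k})_{i\in I}$ whose coefficient array has norm at most $CN^{-l}n^{l/2}(\eta+\zeta)^{j-l}$. By (A.8), the covariance operator of $\boldsymbol\Xi_{i,k}$ has norm at most $C(n^{-2}+\|\boldsymbol\alpha_{i,k}\|^2/n)$. These norms multiply under independence. Therefore

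$$\mathrm{Var}\,\widehat D_j(s_0)\le\frac C{K^2}\sum_{k\ \rm main}\sum_{l=1}^j(\eta+\zeta)^{2(j-l)}\Big[\frac1{Nn}+\frac1{N^2}\sum_i\|\boldsymbol\alpha_{i,k}\|^2\Big]^l\le\frac{C(\eta+\zeta)^{2j}}K,$$

where the last step uses (A.5) and (A.7). For $j\le S$, this is $O_p(\delta^{2j})$ by (A.4). Since $\Delta_0=1$, we obtain

$$|\widehat D_j(s_0)-\Delta_j|=O_p(1)\sum_{l<j}\delta^{j-l}\Delta_l,\qquad1\le j\le S.\tag{A.11}$$

**Locating the root.** Lemma A2(ii) and the normalization in Step 3 give the identity

$$\widehat D_j(s-x)=\sum_{l=0}^j\binom jl x^{j-l}\widehat D_l(s),\qquad\widehat D_0=1.\tag{A.12}$$

Let $x=\Lambda\delta$ and $U_j=\sum_{l\le j}x^{j-l}\Delta_l>0$. Note that $x^{j-l}U_l\le U_j$ for $l\le j$. Fix a positive $\tau<\min\{2^{-S},1/(3S+3)\}$. By (A.9) and (A.11), a large enough constant $\Lambda$ makes the following hold with probability as close to one as desired:

$$|\widehat D_j(s_0)-\Delta_j|\le\tau U_j\quad(0\le j\le S),\qquad\Delta_S\le\tau U_S.\tag{A.13}$$

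On this event, (A.12) gives $\widehat D_j(s_0-x)\ge(1-2^S\tau)U_j>0$ for all $j\le S$. By (A.12) again, all the polynomials are positive to the left of $s_0-x$. Hence $\widehat s>s_0-x$.

Suppose that $\widehat s\ge s_0+x$. The polynomials are positive near $-\infty$ and have no zero below $\widehat s$, so $\widehat D_j(s_0+x)\ge0$ for all $j\le S$. Apply (A.12) at $s=s_0+x$ and compare binomial coefficients. This gives $\widehat D_S(s_0)\ge x^{S-l}\widehat D_l(s_0)$ for each $l\le S$. Summing over $l$ and using (A.13),

$$2(S+1)\tau U_S\ge(S+1)\widehat D_S(s_0)\ge\big(1-(S+1)\tau\big)U_S.$$

This contradicts the choice of $\tau$. Thus $|\widehat s-s_0|<\Lambda\delta$. ∎

### A.3 Proof of Theorem 1(ii)

**Embedding (A.2) in the panel.** For each label $k$ and each support point $\boldsymbol\psi$, take a cube $\mathcal C_{k,\boldsymbol\psi}\subset[0,1]^m$ of side $h$, with distinct cubes at least $h$ apart. Let $b_{k,\boldsymbol\psi}$ be a translated and rescaled copy of a fixed smooth bump. It equals one on the cube and zero outside its $h/3$-neighborhood. Choose $\mathbf f_t\in\mathcal C_{k_t,\boldsymbol\psi_t}$. For a smooth map $\mathcal G^0$, set

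$$\mathcal G_i(\mathbf f)=\mathcal G^0(\mathbf f)+[-1,1,0,\dots,0]'\,\sqrt\theta\sum_{k,\boldsymbol\psi}b_{k,\boldsymbol\psi}(\mathbf f)\sum_j\sqrt{\vartheta_j^a}\,\gamma_{i,k,j}\psi_j.\tag{A.14}$$

The second term has Hölder norm at most $C\sqrt\theta\,h^{-\lambda}\max|\gamma_{i,k,j}|$. Since $\lambda\ge1$, the same bound holds for its Lipschitz constant. Let $e^{(1)}_{i,t},\dots,e^{(d)}_{i,t}$ be further independent standard normal variables, and set

$$\mathbf u_{i,t}=\Big[e^{(1)}_{i,t}-\sqrt{1-\theta p_1^a}\,e_{i,t},\ \ e^{(1)}_{i,t}+\sqrt{1-\theta p_1^a}\,e_{i,t},\ \ e^{(2)}_{i,t},\dots,e^{(d)}_{i,t}\Big]'.$$

Assumption 1 then holds with $\beta_1=\theta p_1^a/(2-\theta p_1^a)$ and the other slopes zero. By (A.1), the two values of $\beta_1$ differ by at least $c\theta$. The data are

$$\mathbf z_{i,t}=\mathcal G^0(\mathbf f_t)+\big[e^{(1)}_{i,t}-w_{i,t},\ e^{(1)}_{i,t}+w_{i,t},\ e^{(2)}_{i,t},\dots,e^{(d)}_{i,t}\big]'.\tag{A.15}$$

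**An $S$-to-one average.** Take $h$ from (2.3) and $\theta=c_0h^{2\lambda}$, with $c_0\le1$ to be chosen. Let $\boldsymbol\psi_t$ be uniform on the $S$ vertices of a centered regular simplex of radius $\sqrt R$. With $S'=S-1/2$, define

$$\mathcal G^0(\mathbf f)=\big[(1+f_2)\cos(2\pi S'f_1),\ (1+f_2)\sin(2\pi S'f_1),\ f_3,\dots,f_m,\ 0,\dots,0\big]',$$

where $f_2=0$ if $m=1$. Place $K\asymp h^{-m}$ cubes in $[0,1/(2S')]\times[0,1]^{m-1}$. Obtain the cubes for the other $R$ vertices by translating the first coordinate by $1/S',\dots,R/S'$. Let the $\mathbf f_t$ be i.i.d. uniform on the union of all the cubes.

The translations leave $\mathcal G^0$ unchanged. Hence, given the labels $k_t$, the vectors $\mathcal G^0(\mathbf f_t)$ are independent of $(w_{i,t})$, and their law does not depend on $a$. By (A.15), it suffices to compare the laws of $(w_{i,t})$ given the labels.

**The two laws are close.** Since $K=O(\sqrt T)$, w.p.a.1 each label occurs $n_k$ times with $T/(2K)\le n_k\le2T/K\le N$. For each label,

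$$\chi=Nn_k\theta^2\le Cc_0^2K^{-1/S}.$$

The arrays for different labels are independent. Squared Hellinger distance is subadditive over products, and $K=O(n_k)$. Lemma A3 therefore bounds the total by $Cc_0^{2S}+o(1)$. For small $c_0$, the total variation distance is at most $1/4+o(1)$.

**Bounded loadings.** Replace the normal law of $\gamma_{i,k,j}$ by a finitely supported law with the same first $M$ moments. Gauss–Hermite quadrature provides one. Given all $k_t$ and $\boldsymbol\psi_t$, the vector of observations for unit $i$ and label $k$ is spherical Gaussian noise shifted by $\mathbf A\boldsymbol\gamma_{i,k}$, where

$$\|\mathbf A\|^2\le Cn_k\theta\le C\sqrt\chi\le CK^{-1/(2S)}.$$

Expand the shifted Gaussian density to order $M$ in the shift. The Taylor polynomial has the same mean under both laws of the loadings. The remainder has $L^1$ norm at most $C\|\mathbf A\boldsymbol\gamma_{i,k}\|^{M+1}$, in any dimension. The replacement thus changes the law of the whole array by at most $CNK\cdot K^{-(M+1)/(4S)}$ in total variation. This is $o(1)$ for a large fixed $M$, because $K$ is of the order of a positive power of $NT$.

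**Membership of the class.** The second term of (A.14) now has Hölder norm at most $C\sqrt{c_0}$, so Assumption 2 holds. The Jacobian of $\mathcal G^0$ has singular values bounded away from zero. On each of the $S$ slabs $(s-1)/S\le f_1\le s/S$, the angle varies by less than $2\pi$, so $\mathcal G^0$ has a Lipschitz inverse there. Both properties survive a perturbation with a small Lipschitz constant. For small $c_0$, the process therefore belongs to $\mathcal I_S$ and satisfies the Jacobian condition.

For Definition 1, take $\boldsymbol\pi_i(\boldsymbol\mu)=\boldsymbol\mu$. The images under $\mathcal G^0$ of cubes with different labels are at least $c_1h$ apart, while $\|\boldsymbol\mu_t-\mathcal G^0(\mathbf f_t)\|\le C\sqrt{c_0}\,h$. For small $c_0$, all periods with $\boldsymbol\mu_t$ in a ball of radius $\rho\le c_1h/4$ therefore share a label. On these periods, $\mathcal G_i(\mathbf f_t)-\boldsymbol\mu_t$ is exactly linear in $\boldsymbol\psi_t$. If $\rho>c_1h/4$, then $\|\mathcal G_i(\mathbf f_t)-\boldsymbol\mu_t\|\le C\sqrt{c_0}\,h^\lambda\le\rho^\lambda$ for small $c_0$. Hence the process belongs to $\mathcal M_R$.

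We have two priors on the class, with slopes at least $c\delta_R$ apart, whose data distributions are eventually within $1/3$ in total variation. Any test between them has error probabilities adding up to at least $2/3$. The claim follows by applying this to the test that selects the slope nearest to $\widetilde{\boldsymbol\beta}$. ∎

### A.4 Proof of Corollary 1

The lower bound is Theorem 1(ii) with $R=S-1$. For the upper bound, take the sets in Definition 2 to be disjoint, and fix a ball of radius $\rho$. Within each set, the $\mathbf f_t$ with $\boldsymbol\mu_t$ in the ball have diameter at most $2L\rho$. Taylor's theorem expresses $\mathcal G_i(\mathbf f_t)$, up to $C\rho^\lambda$, in terms of $Sq$ functions of $t$. These are the set indicators multiplied by centered monomials. The indicators add up to one, so one of them can be replaced by a constant, whose coefficient is bounded. Thus $\mathcal I_S\subset\mathcal M_{Sq-1}$ after enlarging $L$, and Theorem 1(i) applies. Finally, $q=1$ when $\lambda=1$. ∎

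### A.5 Proof of Theorem 2

For (i), round each $\mathbf f_t$ to the grid and apply Taylor's theorem on each cube. In Lemma A1(i), we can then take $n=T$, $\mathcal H=CT\log N$, and $\mathcal B\le CNT(J_*^{-2\lambda}+N^{-2})$. Moreover, $k_*=O(\sqrt T)$ and $\|\mathbf E\|^2=NT\overline\sigma^2+O_p(\sqrt{NT})$. Hence

$$\widehat\sigma^2(\mathbf c)-\overline\sigma^2=O_p\Big(J_*^{-2\lambda}+\sqrt{\frac{J_*^m\log N}{NT}}+\frac{\log N}N\Big).$$

The first two terms have the stated order. The third is smaller because $T=O(N)$.

For (ii), repeat the construction in Section A.3 with $\mathcal G^0(\mathbf f)=[f_1,\dots,f_r,0,\dots,0]'$. Let the $S$ cubes for each label be translates along the last coordinate. Since $r<m$, the translations again leave $\mathcal G^0$ unchanged, and the total variation bound is unaffected. For small $c_0$, the perturbation has a small Hölder norm, so the process belongs to $\mathcal A_r$. The required $L$ does not depend on $R$. Thus $\delta_R$ is a lower bound over $\mathcal A_r$ for every $R$. Choose $R$ so large that its exponent is within $\epsilon$ of $2\lambda/(4\lambda+m)$. ∎

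### A.6 Proof of Theorem 3

Here $h=(NT)^{-1/(4\lambda+2m-r)}$, so that $h^{2\lambda}=\delta_r^*$.

For (i), (A.3) still holds with $\nu=o(h)$. The averages are bounded w.p.a.1, so $n_0\asymp Th^r$. By Assumption 3, $k_r/n_0\asymp h^{-m}/T\to0$ and $n_0\ge c\sqrt T$. Divide $[0,1]^{m-r}$ into $\lceil1/h\rceil^{m-r}$ equal cubes. By Definition 3, the $\mathbf f_t$ in one block whose last $m-r$ coordinates share a cube have diameter at most $Ch$. The block's matrix $[\phi_{i,t}]$ is therefore within $Ch^\lambda$, entry by entry, of a matrix of rank at most $k_r$. Apply Lemma A1(ii) to every block and sum. This gives

$$\widehat\sigma^2(\mathbf c)-\overline\sigma^2=O_p\Big(h^{2\lambda}+\frac{k_r}{\sqrt{Nn_0}}+\frac1{\sqrt{NT}}\Big)=O_p(h^{2\lambda}).$$

For (ii), choose $R\ge1/\epsilon$ and use the labels and signs of Lemma A4. Take

$$K_1\asymp h^{-r},\qquad K_2\asymp h^{-(m-r)},\qquad n=\lceil T/K_1\rceil,\qquad\theta=(NT)^{-\epsilon}h^{2\lambda}.$$

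In (A.14), let $\mathcal G^0(\mathbf f)=[f_1,\dots,f_r,0,\dots,0]'$. Let each cube be the product of a cube in $[0,1]^r$ indexed by $k_1$ and a cube in $[0,1]^{m-r}$ indexed by $(k_2,\boldsymbol\psi)$, with $K_1=1$ if $r=0$. Put $\mathbf f_t$ at the center of its cube. The normal loadings are bounded by $C\sqrt{\log N}$ w.p.a.1. The perturbation then has Hölder norm $o(1)$, so the process belongs to $\mathcal A_r$. The slopes differ by at least $c\theta$.

In (A.15), $\mathcal G^0(\mathbf f_t)$ is now deterministic. Averaging a polynomial in the data over $e^{(1)},\dots,e^{(d)}$ gives a polynomial in $(w_{i,t})$ with the same means, and with no larger degree or variance. Assumption 3 gives $K_1K_2^2\asymp h^{-(2m-r)}=o(T)$, so $K_2\le\sqrt n$ eventually. Also, $Nn\theta^2K_2^{-2}\asymp(NT)^{-2\epsilon}$. For $D\le(NT)^{\epsilon/20}$, Lemma A4 therefore applies with

$$\varkappa\le C(NT)^{\epsilon/2}\,T^{\epsilon}\,(NT)^{-2\epsilon}\to0.\qquad∎$$

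## Appendix B. Proofs of Auxiliary Lemmas

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $\mathbf e$ has independent centered entries with bounded sub-Gaussian norm, then for fixed $\mathbf A$ and $u>0$,

$$\mathbb P\Big(|\mathbf e'\mathbf A\mathbf e-\mathbb E(\mathbf e'\mathbf A\mathbf e)|>C(\|\mathbf A\|\sqrt u+\|\mathbf A\|_{\rm op}u)\Big)\le2e^{-u}.$$

### B.1 Proof of Lemma A1

For every $\mathbf P\in\mathcal P$,

$$\|\mathbf W(\mathbf I-\mathbf P)\|^2-\|\mathbf E\|^2+Nk\overline\sigma^2=\|\boldsymbol\Phi(\mathbf I-\mathbf P)\|^2+2\langle\boldsymbol\Phi(\mathbf I-\mathbf P),\mathbf E\rangle-\big(\|\mathbf E\mathbf P\|^2-Nk\overline\sigma^2\big).$$

It suffices to bound the last two terms in absolute value by $\frac12\|\boldsymbol\Phi(\mathbf I-\mathbf P)\|^2+C(\mathcal B+\mathcal V)$, uniformly in $\mathbf P$. The lemma then follows by comparing $\widehat{\mathbf P}$ with the projector that attains $\mathcal B$.

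In case (i), the sub-Gaussian tail bound, the Hanson–Wright inequality and a union bound give

$$|\langle\boldsymbol\Phi(\mathbf I-\mathbf P),\mathbf E\rangle|\le C\sqrt{\mathcal H}\,\|\boldsymbol\Phi(\mathbf I-\mathbf P)\|,\qquad\big|\|\mathbf E\mathbf P\|^2-Nk\overline\sigma^2\big|\le C\mathcal V.$$

In case (ii), the Hanson–Wright inequality on a $1/4$-net of the unit sphere gives $\|\mathbf E'\mathbf E-N\overline\sigma^2\mathbf I\|_{\rm op}\le C(\sqrt{Nn}+n)$. This bounds the last term by $C\mathcal V$. The same inequality gives $\|\mathbf A'\mathbf E\|^2\le Cn\|\mathbf A\|^2$ for any fixed $\mathbf A$. Each statement holds with probability at least $1-Ce^{-n}$.

Write $\boldsymbol\Phi=\boldsymbol\Phi_0+\boldsymbol\Phi_1$, where $\boldsymbol\Phi_0$ has rank at most $k$ and $\|\boldsymbol\Phi_1\|^2=\mathcal B$. Let $\boldsymbol\Pi$ project on the column space of $\boldsymbol\Phi_0$. Then

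$$\begin{aligned}|\langle\boldsymbol\Phi(\mathbf I-\mathbf P),\mathbf E\rangle|&\le\|\boldsymbol\Phi_0(\mathbf I-\mathbf P)\|\,\|\boldsymbol\Pi\mathbf E\|+|\langle\boldsymbol\Phi_1,\mathbf E\rangle|+\sqrt k\,\|\boldsymbol\Phi_1'\mathbf E\|\\&\le C\sqrt{kn}\,\big(\|\boldsymbol\Phi(\mathbf I-\mathbf P)\|+\sqrt{\mathcal B}\big).\end{aligned}$$

In both cases, Young's inequality completes the proof. ∎

### B.2 Proof of Lemma A2

Symmetry and multilinearity follow from the definition. Carrying out the sums over $t_1,\dots,t_j$ gives (i).

For (ii), fix the time indices. The sum over permutations is the determinant of the matrix with entries $[\mathbf B_l]_{t_l,t_{l'}}$, which vanishes unless the indices are distinct. When they are distinct, the row belonging to $\mathbf I_n$ is a coordinate vector. Expanding along this row and summing over the $n-j$ choices of its index gives (ii).

For (iii), take the $\mathbf a_p$ to be unit vectors. Each permutation contributes a product of factors that involve disjoint sets of the $\mathbf B$ matrices. A factor of the form $\mathrm{tr}(\mathbf B\cdots\mathbf B)$ with $p$ matrices has coefficient norm $n^{p/2}$. A factor of the form $\mathbf a'\mathbf B\cdots\mathbf B\widetilde{\mathbf a}$ with $p\ge0$ matrices has coefficient norm at most $n^{p/2}$. The norms multiply, and there are $j!$ permutations. ∎

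### B.3 Proof of Lemma A3

Let $\chi_0$ be a small constant. The claim is trivial if $\chi$ is bounded below, so assume that $\chi\le\chi_0$. Let $\boldsymbol\Psi$ have rows $\boldsymbol\psi_t'$, and let $\boldsymbol\Theta_a=\mathrm{diag}(\boldsymbol\vartheta^a)$. Given $\boldsymbol\Psi$, the rows of the array are i.i.d. $\mathcal N(\mathbf 0,\mathbf I_n+\boldsymbol\Omega_a)$, where

$$\boldsymbol\Omega_a=\theta(\boldsymbol\Psi\boldsymbol\Theta_a\boldsymbol\Psi'-p_1^a\mathbf I_n),\qquad\|\boldsymbol\Omega_a\|_{\rm op}\le Cn\theta\le C\sqrt\chi\le\tfrac12.$$

Let $\mathcal L_a$ be the density of $\mathbb P_a$ with respect to the standard Gaussian law $\mathbb Q$. Tildes refer to an independent copy of $\boldsymbol\Psi$. Gaussian integration gives, for $a,b\in\{0,1\}$,

$$\mathbb E_{\mathbb Q}(\mathcal L_a\mathcal L_b)=\mathbb E\det(\mathbf I_n-\boldsymbol\Omega_a\widetilde{\boldsymbol\Omega}_b)^{-N/2}=\mathbb E\exp(\chi X/2+Y).\tag{B.1}$$

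Here $\chi X=N\,\mathrm{tr}(\boldsymbol\Omega_a\widetilde{\boldsymbol\Omega}_b)$, and $|Y|$ is at most $N$ times the sum of the squared moduli of the eigenvalues of $\boldsymbol\Omega_a\widetilde{\boldsymbol\Omega}_b$. With $\mathbf A=\boldsymbol\Psi'\widetilde{\boldsymbol\Psi}/\sqrt n$,

$$X=\sum_{j,l}\vartheta_j^a\vartheta_l^b\Big(A_{j,l}^2+1-\frac1n\sum_t\psi_{t,j}^2-\frac1n\sum_t\widetilde\psi_{t,l}^2\Big).$$

Put $Z=1+\|\mathbf A\|^2$. Then $\mathbb EX=0$, $|X|\le CZ$ and $Z\le Cn$. Hoeffding's inequality gives $\mathbb E\exp(cZ)\le C$.

To bound $Y$, write $\boldsymbol\Omega_a=\theta\mathbf U\mathbf J\mathbf U'$, with $\mathbf U=[\boldsymbol\Psi\boldsymbol\Theta_a^{1/2},\sqrt{p_1^a}\,\mathbf I_n]$ and $\mathbf J=\mathrm{diag}(\mathbf I_R,-\mathbf I_n)$. Factor $\widetilde{\boldsymbol\Omega}_b$ in the same way. The matrix $\mathbf V=\mathbf U'\widetilde{\mathbf U}$ satisfies $\|\mathbf V\|^2\le CnZ$. The nonzero eigenvalues of $\boldsymbol\Omega_a\widetilde{\boldsymbol\Omega}_b$ are those of $\theta^2\mathbf J\mathbf V\mathbf J\mathbf V'$. By Schur's inequality,

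$$|Y|\le N\theta^4\|\mathbf V\|^4\le C\chi^2Z^2/N\le C\chi^2Z.$$

For small $\chi_0$, the expectation in (B.1) is therefore at most a constant $C_0\ge1$, and it equals

$$1+\sum_{k=2}^R\frac{(\chi/2)^k}{k!}\,\mathbb EX^k+O(\chi^S+\chi^2/N).$$

The variable $nX$ is a polynomial in $n$ and in sums of bounded i.i.d. variables, so $n^k\mathbb EX^k$ is a polynomial in $n$. By the central limit theorem and uniform integrability, $\mathbb EX^k\to\mathbb EX_\infty^k$, where

$$X_\infty=\sum_{j,l}\vartheta_j^a\vartheta_l^b(g_{j,l}^2-1)$$

and the $g_{j,l}$ are independent standard normal. Hence $\mathbb EX^k=\mathbb EX_\infty^k+O(1/n)$. The variable $X_\infty$ is centered, and its cumulant of order $k\ge2$ is $2^{k-1}(k-1)!\,p_k^ap_k^b$. By (A.1), its first $R$ moments do not depend on $(a,b)$. Consequently,

$$\mathbb E_{\mathbb Q}(\mathcal L_0-\mathcal L_1)^2\le C(\chi^S+\chi^2/n).\tag{B.2}$$

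It remains to show that $\mathcal L_0$ is rarely small. Let $\mathcal L^*$ be the density $\mathcal L_0$ at $\chi=\chi_0$. Then $\mathcal L_0=\mathsf T_\rho\mathcal L^*$, where $\mathsf T_\rho$ is the Ornstein–Uhlenbeck operator with correlation $\rho=(\chi/\chi_0)^{1/4}$. The reverse hypercontractive inequality of Borell (1982) states that, under $\mathbb Q$,

$$\|\mathsf T_\rho f\|_{p'}\ge\|f\|_p\qquad\text{if } f\ge0,\quad p'\le p<1,\quad\rho^2\le\frac{1-p}{1-p'}.$$

Take $p=1/2$ and $p'=1-1/(2\rho^2)$. We may assume that $\chi$ is small enough for $p'<0$. Hölder's inequality gives $\|\mathcal L^*\|_{1/2}\ge1/\mathbb E_{\mathbb Q}[(\mathcal L^*)^2]\ge1/C_0$. By Markov's inequality,

$$\mathbb Q\big(\mathcal L_0<1/(2C_0)\big)\le2^{-|p'|}\le C\chi^S.$$

Finally, splitting according to whether $\max\{\mathcal L_0,\mathcal L_1\}\ge1/(2C_0)$,

$$\mathbb E_{\mathbb Q}\big(\sqrt{\mathcal L_0}-\sqrt{\mathcal L_1}\big)^2\le2C_0\,\mathbb E_{\mathbb Q}(\mathcal L_0-\mathcal L_1)^2+\mathbb Q\big(\mathcal L_0<1/(2C_0)\big).$$

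Together with (B.2), this proves the lemma. ∎

### B.4 Proof of Lemma A4

**Reduction to a power series.** This step is a version of Proposition 2.1 of Rush et al. (2022). Let $M_a(\boldsymbol\xi)$ be the moment generating function of the array under $\mathbb P_a$. Write $M_1/M_0=\sum_{\boldsymbol\alpha}r_{\boldsymbol\alpha}\boldsymbol\xi^{\boldsymbol\alpha}$ as a formal power series, where $\boldsymbol\alpha$ is a multi-index. Since $\mathbb E_a\varphi=(M_a(\partial)\varphi)(\mathbf 0)$,

$$\mathbb E_1\varphi-\mathbb E_0\varphi=\sum_{0<|\boldsymbol\alpha|\le D}r_{\boldsymbol\alpha}\,\mathbb E_0\partial^{\boldsymbol\alpha}\varphi.$$

Under $\mathbb P_0$, the array contains an independent additive component with i.i.d. $\mathcal N(0,1/2)$ entries. Conditioning on this component and expanding in Hermite polynomials gives

$$\mathrm{Var}_0(\varphi)\ge\sum_{\boldsymbol\alpha\ne\mathbf 0}2^{-|\boldsymbol\alpha|}(\mathbb E_0\partial^{\boldsymbol\alpha}\varphi)^2/\boldsymbol\alpha!.$$

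By the Cauchy–Schwarz inequality, it suffices to show that

$$\sum_{0<|\boldsymbol\alpha|\le D}2^{|\boldsymbol\alpha|}\boldsymbol\alpha!\,r_{\boldsymbol\alpha}^2\le2\varkappa.\tag{B.3}$$

**Expansion over multigraphs.** Given the labels and signs, the rows are i.i.d. Gaussian with unit variances and covariances

$$\Omega_{t,s}=\theta\,1\{k_t=k_s\}\sum_j\vartheta_j^a\psi_{t,j}\psi_{s,j}\qquad(t\ne s).$$

Put $Y_{t,s}=\sum_i\xi_{i,t}\xi_{i,s}$. Then

$$M_a(\boldsymbol\xi)=e^{\|\boldsymbol\xi\|^2/2}\sum_H\mathsf m_a(H)\frac{\mathbf Y^H}{H!},\qquad\mathsf m_a(H)=\mathbb E\prod_{t<s}\Omega_{t,s}^{H_{t,s}}.$$

The sum is over loopless multigraphs on the periods, with edge multiplicities $H_{t,s}$. Suppose that $H$ has $\ell$ edges and $v$ non-isolated vertices, which form $\kappa$ components. Labels must agree within each component. Hence $|\mathsf m_a(H)|\le(R\theta)^\ell K_2^{-(v-\kappa)}$, and $\mathsf m_a(H)=0$ unless $k_{1,t}$ is constant on each component.

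Expand the product by giving each edge a color $j$. The expectation over the signs vanishes unless every color class has even degree at every vertex. A nonempty color class then has at least two edges. By inclusion–exclusion, a sum of $\prod_l\vartheta_{j_l}^{\ell_l}$ over distinct colors $j_l$, with all $\ell_l\ge2$, is a polynomial in $p_2,\dots,p_\ell$. Thus (A.1) gives

$$\mathsf m_0(H)=\mathsf m_1(H)\qquad\text{if }\ell\le R.\tag{B.4}$$

Treat the $Y_{t,s}$ as formal variables, and write $M_1/M_0=\sum_H\varrho(H)\mathbf Y^H/H!$. Expanding the reciprocal gives

$$\varrho(H)=\sum(-1)^j\,\mathsf m_1(H_0)\,\mathsf m_0(H_1)\cdots\mathsf m_0(H_j).$$

This sum is over ordered partitions of the labeled edges in which only $H_0$ may be empty. There are at most $(\ell+1)^\ell$ of them. The graph rank $v-\kappa$ is subadditive over the parts, so

$$|\varrho(H)|\le(\ell+1)^\ell(R\theta)^\ell K_2^{-(v-\kappa)}.\tag{B.5}$$

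The same formula shows that $\varrho(H)=0$ unless all degrees are even and $k_{1,t}$ is constant on components.

Disjoint sets of periods have independent labels and signs. Both series, and hence their ratio, therefore factor when the variables $Y_{t,s}$ joining the two sets are put to zero. So $\varrho$ is multiplicative over components. By (B.4), it vanishes unless every component has at least $S$ edges. We may thus assume that $v\le\ell$ and $\kappa\le\ell/S$.

**Counting.** Give a polynomial $\sum c_{\boldsymbol\alpha}\boldsymbol\xi^{\boldsymbol\alpha}$ the squared norm $\sum\boldsymbol\alpha!\,c_{\boldsymbol\alpha}^2$. The polynomial $\mathbf Y^H$ is a sum of $N^\ell$ monomials of degree $2\ell$, each repeated at most $\ell^\ell$ times. Its squared norm is therefore at most $(2\ell)!\,\ell^\ell N^\ell$.

Multigraphs with different vertex sets or different numbers of edges give orthogonal polynomials. At most $\ell^{2\ell}$ of the relevant multigraphs share both, so the Cauchy–Schwarz inequality within each such family costs a factor $\ell^{2\ell}$. The number of relevant multigraphs with given $(\ell,v,\kappa)$ is at most $K_1^\kappa(\ell n)^v\ell^{2\ell}$. By (B.5), the left side of (B.3) is at most

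$$\sum_{1\le\ell\le D/2}(C\ell^{10}N\theta^2)^\ell\sum_{v\le\ell,\ \kappa\le\ell/S}\Big(\frac n{K_2^2}\Big)^v(K_1K_2^2)^\kappa\le\sum_{\ell\ge1}\varkappa^\ell\le2\varkappa,$$

where we used $n\ge K_2^2$. ∎
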